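# How Large Must a Neural MIMO Detector Be When the Channel Is Fixed?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A data-driven detector for a time-invariant multiple-input multiple-output (MIMO) channel can approach the maximum a posteriori (MAP) detector, but the known guarantee does not say how large the network must be. We answer this question for rectified linear unit (ReLU) networks with one hidden layer, over Rayleigh channels with more transmit than receive antennas. With $n$ real symbols of energy $E_s$, antenna ratio $\alpha<1$, and signal-to-noise ratio (SNR) $\rho$, the size is governed by
$$\kappa=\frac{\pi}{4}\Big(\frac{1-\alpha}{e}\Big)^{1-\alpha}nE_s\,\rho^{-\alpha}.$$
For $\ln n\ll\kappa\le n^{(1-\alpha)/2}$ and at least $\kappa^5$ levels per symbol, the least path norm needed to approximate the posterior is $e^{(1+o(1))\kappa}$. Across this value, the Kullback–Leibler (KL) error falls from order $n$ to $1/n$. Networks of polynomial size suffice exactly when $\rho$ is at least of order $(nE_s/\ln n)^{1/\alpha}$. The same threshold holds under the mean-squared error (MSE) for every fixed square constellation, including QPSK. The lower bounds are unconditional and allow the weights to depend arbitrarily on the channel.

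## I. Introduction

Neural MIMO detectors are used in two ways [1], [2]. Over a time-varying channel, the network receives the channel matrix as an input. Over a time-invariant channel, it sees only the received signal, and its weights may store any precomputed information about the channel. Hu, Gao, Zhang, Li, and Xu [1] showed that a large enough ReLU network of the second kind approaches the MAP detector in KL divergence. They examined the required width by simulation on a $2\times2$ system.

The network in [1] has one output for every transmit vector, so its last layer is as large as an exhaustive search. This raises a question. If the network has only one output per symbol value, how large must its hidden layer be, and how does the answer depend on the SNR?

Later analyses of data-driven detectors give universal approximation [3] and generalization bounds [4], and [3] lists guarantees at limited model size as open. Corlay *et al.* [5] proved that shallow networks need exponential size to decode certain structured lattices exactly. They also argued that near-optimal decoding of MIMO lattices is easier in moderate dimensions. These results give no size law for a random channel.

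The closest work concerns decoding with preprocessing. Aharonov and Regev [6] introduced sums of cosines over short dual vectors. Such sums decode a lattice, with polynomial advice, up to a fraction of order $\sqrt{\ln n/n}$ of its minimum distance [7], [8]. Ducas and Pulles [9] modeled these sums by Bessel functions, and Laarhoven [10] proved an achievable tradeoff between radius and cost for distinguishing on Haar-random lattices. For binary codes, Bogdanov *et al.* [11] proved matching bounds, up to constants in the noise rate, for thresholds of parities.

Our construction applies the cosine sums of [6] to the lattice of the integer-forcing receiver [12]. Our lower bounds test a network one frequency at a time, in the spirit of [11], [13]. The new obstacle is that a bounded constellation is not periodic. Low frequencies carry real information about the symbols, as every linear receiver shows, and we must prove that they cannot complete the detection.

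The main results are as follows.

- For every square constellation, we construct a detector with vanishing KL error and path norm $n^{O(1)}e^{(1+\varepsilon)\kappa}$.
- We prove that the exponent $\kappa$, including its constant, is optimal once the constellation order is polylogarithmic in the network size.
- For fixed constellations such as QPSK, we prove the matching MSE lower bound for networks of polynomial size.

Section II gives the model. Sections III and IV present the upper and lower bounds, and Section V concludes. Proofs are in the appendices.

*Notations:* $\|\cdot\|$ is the Euclidean or operator norm, $\|u\|_K^2=u^TKu$, and $y_+=\max\{y,0\}$. The unit ball of $\mathbb R^n$ has volume $V_n$, with $V_n^{2/n}\sim2\pi e/n$. Positive constants $c,C$ may change between occurrences. "With high probability" (w.h.p.) refers to the draw of the channel as $n\to\infty$.

## II. MIMO Detection over a Fixed Channel

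### A. System Model

Consider $d_t$ transmit and $d_r$ receive antennas. Put $n=2d_t$ and $m=2d_r$, and fix $\alpha=m/n\in(0,1)$. The received signal is
$$x=Hs+\sigma z,\qquad H=\begin{bmatrix}\Re\bar H&-\Im\bar H\\ \Im\bar H&\Re\bar H\end{bmatrix},\qquad z\sim\mathcal N(0,I_m).\tag{1}$$
The entries of $\Re\bar H$ and $\Im\bar H$ are independent $\mathcal N(0,1)$ variables, drawn once. The symbols $s_j$ are independent and uniform on $\mathbb S=\{\pm1,\pm3,\dots,\pm(M-1)\}$, with $M$ even. QPSK is the case $M=2$. The symbol energy is $E_s=(M^2-1)/3$, and the SNR is $\rho=nE_s/\sigma^2$. Define
$$\kappa=\frac{\pi}{4}\Big(\frac{1-\alpha}{e}\Big)^{1-\alpha}nE_s\,\rho^{-\alpha}.\tag{2}$$

Throughout, $M\le n^{C_0}$ for a fixed $C_0$, and $1\le\kappa\le n^{(1-\alpha)/2}$. Solving (2) for $\sigma$ then gives
$$n^{-C}\le\sigma^2\le\kappa\sigma^2\le n^{-c}.\tag{3}$$

We use three standard properties of the channel.

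**(P1)** For fixed $b$ and $u$, we have $H^Tb\sim\mathcal N(0,\|b\|^2I)$ and $Hu\sim\mathcal N(0,\|u\|^2I)$.

**(P2)** W.h.p. the $m$ singular values of $H$ lie in $[c\sqrt n,C\sqrt n]$. By the Marchenko–Pastur law [14], $m^{-1}\ln\det(HH^T/n)\to-1-(1/\alpha-1)\ln(1-\alpha)$. Since $\rho\to\infty$,
$$\det(I+E_sHH^T/\sigma^2)^{1/n}=(1+o(1))\frac{\pi nE_s}{4e\kappa}.\tag{4}$$
As $\ln\rho=O(\ln n)$, this remains true after one receive antenna is deleted.

**(P3)** Let $P$ project onto the row space of $H$. W.h.p. every entry of $P-\alpha I$ is $O(\sqrt{\ln n/n})$. This follows by polarization, because $u^TPu\sim\mathrm{Beta}(d_r,d_t-d_r)$ for each fixed unit vector $u$.

### B. Data-driven Detector with Per-symbol Outputs

A network of width $W$ and its *path norm* are
$$f(x)=\sum_{k=1}^Wc_k\,(b_k^Tx+\beta_k)_+,\qquad B(f)=\sum_{k=1}^W\|c_k\|_1\,(\|b_k\|+|\beta_k|).$$
An output bias is a neuron with $b_k=0$. All parameters may depend on $H$, $M$, and $\sigma$.

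A *softmax detector* has $nM$ outputs $f_{jv}$ and estimates the posterior $p_o$ by
$$p_f(s|x)=\prod_{j=1}^n\frac{e^{f_{js_j}(x)}}{\sum_{v\in\mathbb S}e^{f_{jv}(x)}}.$$
Its cross-entropy is
$$L(f)=-\mathbb E\ln p_f(s|x)=D_{\rm KL}(p_o,p_f)+\mathrm{Ent}(s|x),$$
where $\mathrm{Ent}$ denotes conditional entropy. A *regression detector* has $n$ outputs and loss $\mathrm{MSE}(f)=n^{-1}\mathbb E\|f(x)-s\|^2$. These expectations keep $H$ fixed.

The parameters in [1] are restricted to an interval $[-R,R]$. In that case
$$B(f)\le WR^2nM(\sqrt m+1).\tag{5}$$
We say that a network has *polynomial size* if $W,R\le n^{O(1)}$.

## III. Sufficient Network Size

We set the first receive antenna aside. Let $H_0$ and $x_0$ be obtained by deleting its two real rows, and let
$$K=I/E_s+H_0^TH_0/\sigma^2,\qquad \hat s=K^{-1}H_0^Tx_0/\sigma^2.$$
Thus $\hat s$ is the linear minimum MSE estimate, and its error $d=\hat s-s$ has covariance $K^{-1}$.

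The detector averages $e^{i\xi^T\hat s}$ over the points $\xi$ of a shifted lattice inside an ellipsoid. The reserved antenna makes the shift random, which allows an exact variance computation. Let $\Omega(y)=\mathbb Ee^{iyU_1}$, with $U$ uniform in the unit ball of $\mathbb R^n$. The following lemma, proved in Appendix A, bounds that variance.

**Lemma 1.** Fix $\varepsilon\in(0,1)$ and let $r^2=2(1+\varepsilon)\kappa$. There is $c>0$ such that, w.h.p., every $d$ with $\|d\|_K\le2\sqrt n$ satisfies
$$\sum_{u\in2\mathbb Z^n\setminus\{0\}}\Omega(r\|d+u\|_K)^2\le e^{-\kappa n^c}.$$

Appendix B derives the upper bound from it. In all three theorems, the exponent $C$ depends only on $\alpha$ and $C_0$.

**Theorem 1.** Fix $\varepsilon>0$. W.h.p. there is a softmax detector, with all parameters in $[-1,1]$, such that
$$B(f)\le n^Ce^{(1+\varepsilon)\kappa},\qquad W\le n^Ce^{2(1+\varepsilon)\kappa},\qquad D_{\rm KL}(p_o,p_f)\le L(f)\le1/n.$$
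If $M$ is fixed, there is also a regression detector with the same size bounds and $\mathrm{MSE}(f)=o(1)$.

**Remark 1.** Let $\mathsf C=\frac12\ln\det(I+\rho HH^T/n)$ be the mutual information under white Gaussian inputs. By (4),
$$\kappa\sim\frac{\pi}{4e}\,nE_s\,e^{-2\mathsf C/n}.$$
One more bit of $\mathsf C$ per real symbol therefore divides the exponent by four.

## IV. Necessary Network Size

### A. Frequencies Available to the Network

Let $\phi(t)=\mathbb Ee^{its_1}=\sin(Mt)/(M\sin t)$. For a frequency $b\in\mathbb R^m$, write $a=H^Tb$ and
$$\Gamma(b)=\tfrac12\Big[\sigma^2\|b\|^2+\sum_{j=1}^n\big(1-\phi(a_j)^2\big)\Big].$$
Then $|\mathbb Ee^{ib^Tx}|\le e^{-\Gamma(b)}$. The next lemma, proved in Appendix C, says that every frequency is either low or strongly damped.

**Lemma 2.** Fix $\varepsilon>0$ and let $1\le\kappa_0\le\kappa$. W.h.p., every $b\in\mathbb R^m$ satisfies
$$E_s\|a\|^2\le C_\varepsilon\kappa_0\qquad\text{or}\qquad\Gamma(b)\ge(1-\varepsilon)\kappa_0.$$

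At low frequencies, we imitate a change of $s_1$ by reweighting the other symbols. This uses the fact that each column of $H$ is a combination of the others with small coefficients.

Put $Q^\circ_{jk}=P_{jk}/(1-P_{jj})$ for $k\ne j$, and $Q^\circ_{jj}=0$. The identity $Pa=a$ gives $Q^\circ a=a$. For $1\le j\le n$, let $q_j=(Q^\circ_{jk}+Q^\circ_{j1}Q^\circ_{1k})_{k\ge2}$, and let $Q$ have these rows. By (P3), every $a$ in the row space satisfies
$$a_j=\sum_{k\ge2}q_{jk}a_k,\qquad\text{with}\quad |q_{jk}|\le C\sqrt{\ln n/n},\quad\|Q\|\le C.\tag{6}$$

For a weight $w(s_2,\dots,s_n)$, define
$$\Delta_w=\sup_b\,e^{-\sigma^2\|b\|^2/2}\Big|\mathbb E\big[w\,e^{i\sum_{j\ge2}a_js_j}\big]-e^{2ia_1}\prod_{j\ge2}\phi(a_j)\Big|.$$
If $g(x)=\sum_k\gamma_ke^{ib_k^Tx}$ and $v,v+2\in\mathbb S$, then
$$\big|\mathbb E[g\mid s_1=v+2]-\mathbb E[wg\mid s_1=v]\big|\le\Delta_w\sum_k|\gamma_k|.\tag{7}$$
The same statements hold with any other index in place of $1$.

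### B. Large Constellations

With enough levels, a positive weight close to one makes $\Delta_w$ small. This gives the following theorem, proved in Appendix D.

**Theorem 2.** Fix $\varepsilon\in(0,1)$ and let $\ln n\le\kappa_0\le\min\{\kappa,M^{1/5}\}$. W.h.p., every softmax detector with $B(f)\le n^{-C}e^{(1-\varepsilon)\kappa_0}$ has
$$D_{\rm KL}(p_o,p_f)\ge(\ln2-o(1))\,n.$$

### C. Arbitrary Constellations

For QPSK, reweighting one symbol can match its mean but no further moments. The remaining error must be passed to the other symbols, and their errors must be passed on in turn. The next lemma, proved in Appendix E, shows that each round gains a power of $n$ at a constant cost in norm.

**Lemma 3.** Assume (6), and fix $T\in\mathbb N$, $\mu\in(0,1)$, and $C_1>0$. Let $\omega_2,\dots,\omega_n$ be independent uniform signs. There is a function $w=\sum_{I\subseteq\{2,\dots,n\}}w_I\prod_{j\in I}\omega_j$ with
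$$\sum_I\mu^{-|I|}|w_I|^2\le\Lambda^2,\qquad\Lambda=\Lambda(T,\mu,\alpha),$$
such that, uniformly over $a$ in the row space with $\|a\|^2\le C_1\ln n$,
$$\Big|\mathbb E\big[w\,e^{i\sum_{j\ge2}a_j\omega_j}\big]-e^{2ia_1}\prod_{j\ge2}\cos a_j\Big|\le n^{-T/6+o(1)}.$$

This weight may change sign, so it yields a bound on the MSE. The proof is in Appendix F.

**Theorem 3.** Fix $A>0$ and $\varepsilon\in(0,1)$, and suppose $\kappa\ge A\ln n$. There is $c=c(A,\varepsilon,\alpha)>0$ such that, w.h.p., every regression detector with $B(f)\le n^{(1-\varepsilon)A-C}$ has $\mathrm{MSE}(f)\ge c$.

The following corollary, proved in Appendix G, answers the question of Section I.

**Corollary 1.** The following statements hold w.h.p.

1. Suppose $\kappa/\ln n\to\infty$ and $M\ge\kappa^5$. The least path norm that achieves $D_{\rm KL}\le1$ is $e^{(1+o(1))\kappa}$. For $1\le R\le n^{O(1)}$, the least width lies between $e^{(1-o(1))\kappa}$ and $e^{(2+o(1))\kappa}$.
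2. Detectors of polynomial size with vanishing error exist if and only if
$$\liminf_{n\to\infty}\frac{\rho}{(nE_s/\ln n)^{1/\alpha}}>0.$$
This holds for the KL error when $M\ge\ln^6n$, and for the MSE when $M$ is fixed.

**Remark 2.** For QPSK with three transmit antennas per receive antenna, the threshold is $\rho\asymp(n/\ln n)^3$. Theorem 1 gives $\mathrm{Ent}(s|x)\le1/n$ on both sides of it. The failure below the threshold is thus an approximation error in the sense of [1], and more training data cannot remove it.

**Remark 3.** The threshold is a property of the architecture. For real Gaussian channels with binary inputs and $\alpha>1/2$, the box relaxation already succeeds at an SNR of order $\ln n$ [15].

## V. Conclusions

For a fixed overloaded Rayleigh channel, one explicit quantity $\kappa$ controls the size of a detector with one hidden layer. It is the exact exponent of the path norm for large constellations, and it locates the threshold for polynomial size down to QPSK.

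The upper bound establishes that good weights exist and does not provide an efficient way to train them. The lower bounds concern soft-output losses. A KL lower bound for fixed constellations, the factor of two in the width exponent, and the effect of further hidden layers remain open.

## Appendix A: Proof for Lemma 1

Let $\nu=n/2$, so that $\Omega(y)=\nu!\,(2/y)^\nu J_\nu(y)$. The positive zeros $j_k$ of $J_\nu$ exceed $\nu$. They satisfy $\Omega(y)=\prod_k(1-y^2/j_k^2)$ and $\sum_kj_k^{-2}=1/(2n+4)$ [16]. Hence, for $0\le y<\nu$,
$$\exp\Big(-\frac{y^2}{(2n+4)(1-y^2/\nu^2)}\Big)\le\Omega(y)\le\exp\Big(-\frac{y^2}{2n+4}\Big).\tag{8}$$
Landau's bound $|J_\nu(y)|\le y^{-1/3}$ [17] gives
$$\Omega(y)^2\le(y_0/y)^ny^{-2/3},\qquad y_0=2\pi V_n^{-2/n}\sim n/e.\tag{9}$$
Using (8) for $y<\nu$ and (9) for $y\ge\nu$, we obtain, for large $n$,
$$\Omega(y)^2\le(1+y^2/n^2)^{-n/5}.\tag{10}$$

Define $N=V_nr^n\pi^{-n}\sqrt{\det K}$. By (4), $(\det K)^{1/n}\sim\pi n/(4e\kappa)$, so $N=(1+\varepsilon)^{n/2}e^{o(n)}$.

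*Terms with $\|u\|\le\sqrt n\ln n$.* There are at most $(C\ln n)^n$ such vectors. By (P1), each has $\|H_0u\|\le\theta\sqrt n\|u\|$ with probability at most $(C\theta)^{m-2}$. Take $\theta=(\ln n)^{-2/\alpha}$ and apply a union bound. By (3), w.h.p. all these vectors satisfy $\|u\|_K\ge2n^{1/2+c}\|u\|$ for some fixed $c\in(0,1/4)$.

It follows that $\|d+u\|_K\ge n^{1/2+c}\|u\|$. By (10), the term of $u$ is at most $(1+\kappa n^{2c-1}\|u\|^2)^{-n/5}$.

- If $\|u\|^2\ge n^{1-c}$, this is at most $n^{-cn/5}$. These terms sum to at most $e^{-n}$.
- Otherwise, bound it by $e^{-\kappa n^{2c}\|u\|^2/10}+2^{-n/5}$. At most $(2n+1)^k$ integer vectors have squared norm $k$, so these terms sum to at most $e^{-2\kappa n^c}$.

*Terms with $\|u\|>\sqrt n\ln n$.* Put $y_1=y_0+2r\sqrt n\sim y_0$ and $F(y)=\min\{1,(y_1/y)^{n+2/3}\}$. If $r\|u\|_K\ge y_1$, then $\|d+u\|_K\ge(y_0/y_1)\|u\|_K$. So (9) bounds every term by $F(r\|u\|_K)$, uniformly in $d$.

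Condition on the singular values of $H_0$. By unitary invariance, $\mathbb EF(r\|u\|_K)$ is a nonincreasing function of $\|u\|$. Each point of the cube $u+[-1,1]^n$ has norm at most $(1+1/\ln n)\|u\|$. The expected sum is therefore at most
$$\frac{e^{o(n)}}{2^n}\,\mathbb E\!\int F(r\|u\|_K)\,du=e^{o(n)}\frac{V_ny_1^n(1+3n/2)}{2^nr^n\sqrt{\det K}}=\frac{e^{o(n)}}{N}.$$
By Markov's inequality, the sum is exponentially small in $n$ w.h.p. ∎

## Appendix B: Proof for Theorem 1

It suffices to take $\varepsilon<1/2$ and prove the bounds with $4\varepsilon$ in place of $\varepsilon$. Call a quantity *negligible* if it is at most $e^{-\kappa n^c}$ for some $c>0$. Multiplication by $n^{O(1)}e^{O(\kappa)}$ preserves this property.

The variable $\|d\|_K^2$ is the squared norm of a rank-$n$ orthogonal projection of $(s/\sqrt{E_s},z)$. The Hanson–Wright inequality [18] gives
$$\Pr\big(\big|\|d\|_K^2-n\big|>y\big)\le2e^{-c\min\{y^2/n,\,y\}}.\tag{11}$$

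*Step 1: lattice averages.* Let $\mathcal E=\{\xi:\xi^TK^{-1}\xi\le r^2\}$, which has volume $\pi^nN$. Define
$$S_t(d)=\frac1N\sum_{\xi\in(t+\pi\mathbb Z^n)\cap\mathcal E}e^{i\xi^Td}.$$
For $t$ uniform modulo $\pi$ and $u\in2\mathbb Z^n$, we have $\mathbb E_t[S_t(d)e^{it^Tu}]=\Omega(r\|d+u\|_K)$. By Parseval's identity, $\mathbb E_t|S_t(d)-\Omega(r\|d\|_K)|^2$ equals the sum in Lemma 1.

Let $h^T$ be the first row of $H$. It is independent of $(H_0,d)$, and $(\ln n)h$ modulo $\pi$ is within total variation $O(ne^{-2\ln^2n})$ of uniform. For $1\le j\le n$ and $0\le k<M$, set
$$t_{jk}=(\pi k/M)e_j-(\ln n)h,$$
where $e_j$ is the $j$-th unit vector. Apply Markov's inequality to these $nM$ shifts, first with $d=0$ and then with the random error $d$. W.h.p., all $S_{t_{jk}}(0)$ are at most $2$, and all the quantities
$$\mathbb E_{s,z}\big|S_{t_{jk}}(d)-\Omega(r\|d\|_K)\big|^2$$
are negligible. The event $\|d\|_K>2\sqrt n$ is covered by (11) and the bound $|S_t|\le2$.

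*Step 2: symbol indicators.* Define
$$Y_{jk}(x)=\frac1N\sum_{l\in\mathbb Z^n:\ \xi=t_{jk}+\pi l\in\mathcal E}(-1)^{l_1+\dots+l_n}\,e^{i(\xi^T\hat s+x_1\ln n)}.$$
Since all symbols are odd and $x_1=h^Ts+\sigma z_1$,
$$Y_{jk}=e^{i\pi ks_j/M}\,e^{i\sigma z_1\ln n}\,S_{t_{jk}}(d).$$
Let $g_{jv}=\Re\,M^{-1}\sum_ke^{-i\pi kv/M}Y_{jk}$. Up to a negligible $L^2$ error,
$$g_{jv}=\mathbf 1\{s_j=v\}\,X,\qquad X=\cos(\sigma z_1\ln n)\,\Omega(r\|d\|_K).$$

By (3) and (11), outside an event of negligible probability we have $|\sigma z_1\ln n|\le1$ and $\|d\|_K^2\le(1+\varepsilon)n$. Then (8) gives $X\ge\frac12e^{-(1+4\varepsilon)\kappa}$.

Use the logits $2ne^{(1+4\varepsilon)\kappa}g_{jv}$. Without the $L^2$ error, the correct logit exceeds the others by at least $n$ on the good event. Each symbol's cross-entropy is 2-Lipschitz in the supremum norm of its logits, and $|g_{jv}|\le2$. The total cross-entropy is therefore negligible.

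For regression, use $e^{r^2/2}\sum_vv\,g_{jv}$. On the event $\|d\|_K^2\le4n$, (8) gives
$$\ln\big(e^{r^2/2}\Omega(r\|d\|_K)\big)=-\frac{r^2}{2n}\big(\|d\|_K^2-n\big)+O(\kappa^2/n).$$
Since $\kappa=o(\sqrt n)$, (3) and (11) imply $e^{r^2/2}X\to1$ in $L^2$. For fixed $M$, the MSE tends to zero.

*Step 3: ReLU neurons.* Each $g_{jv}$ is a combination of shifted cosines whose coefficients have absolute sum at most $2$. Since $H_0^TH_0/\sigma^2\preceq K$, its frequencies have norm at most $r/\sigma+\ln n\le n^C$. For a shifted cosine $\chi$ and $|y|\le Z$,
$$\chi(y)=\chi(-Z)+\chi'(-Z)(y+Z)_++\int_{-Z}^Z\chi''(t)(y-t)_+\,dt.$$
Take $Z$ to be a large fixed power of $n$. By (P2) and Gaussian tails, each output is then, up to negligible $L^2$ error, a signed mixture of neurons with $\|b\|+|\beta|=1$. The mixture has total mass at most $B_0=n^Ce^{(1+4\varepsilon)\kappa}$.

Following Maurey and Barron [19], sample $W_0$ neurons independently from this mixture. The mean squared error is at most $B_0^2\,\mathbb E(1+\|x\|)^2/W_0$. Choosing $W_0=\lceil n^CB_0^2\rceil$ makes it smaller than any prescribed inverse power of $n$. The output weights are at most $B_0/W_0\le1$ in absolute value. Placing the networks for all outputs side by side proves the theorem. ∎

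## Appendix C: Proof for Lemma 2

Reducing $\sigma$ reduces $\Gamma$, so we may assume $\kappa_0=\kappa$. Put $\tau=n/(2\kappa)\ge\sqrt n/2$.

With $s'_1$ an independent copy of $s_1$, we have $1-\phi(t)^2=\mathbb E[1-\cos t(s_1-s_1')]$. This function is $\pi$-periodic, and its second derivative is at most $2E_s$.

Fix $\eta\in(0,1)$. For $|t|\le\eta/M$, the function is at least $(1-\eta^2/3)E_st^2$. For $\eta/M\le|t|\le\pi/2$, it is at least $c_\eta$, because $\phi$ decreases to zero on $[0,\pi/M]$ and $|\phi|\le1/2$ on $[\pi/M,\pi/2]$. Letting $\eta\to0$ slowly gives
$$\int_{-\pi/2}^{\pi/2}e^{-\tau(1-\phi(t)^2)/2}\,dt\le(1+o(1))\sqrt{2\pi/(\tau E_s)}.\tag{12}$$

Let $r_0=L_0/\sqrt{\tau E_s}$, where $L_0$ is a large constant depending on $\varepsilon$. Define
$$\mathcal I=\int_{\|b\|\ge r_0}e^{-\tau\Gamma(b)}\,db,\qquad G=\Big(\frac{2\pi}{\tau\sigma^2}\Big)^{m/2}\Big(\frac{2}{\pi\tau E_s}\Big)^{n/2}.$$
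With $\Sigma=E_sHH^T+\sigma^2I$, identity (4) gives
$$\int e^{-\tau y^T\Sigma y/2}\,dy=G\,e^{n/2+o(n)}.\tag{13}$$
Since $\|\Sigma\|\le CnE_s$, this also shows that $G\ge c^n(n\tau E_s)^{-m/2}$.

*Upper bound on $\mathcal I$.* By (P1), the $a_j$ are independent for fixed $b$. Modulo $\pi$, each has density at most $(1+2/\|b\|)/\pi$. Thus (12) gives
$$\mathbb E_H\,\mathcal I\le e^{o(n)}\Big(\frac2{\pi\tau E_s}\Big)^{n/2}\int_{\|b\|\ge r_0}e^{-\tau\sigma^2\|b\|^2/2}\,(1+2/\|b\|)^n\,db.$$
The region $\|b\|\ge2/\varepsilon$ contributes at most $Ge^{\varepsilon n+o(n)}$. The remaining region contributes at most
$$C_\varepsilon^n(\tau E_s)^{-n/2}\int_{\|b\|\ge r_0}\|b\|^{-n}\,db\le (C'_\varepsilon)^nL_0^{m-n}(n\tau E_s)^{-m/2}.$$
Because $m<n$, this is at most $G$ for large $L_0$. Hence $\mathcal I\le Ge^{\varepsilon n+o(n)}$ w.h.p.

*Lower bound on $\mathcal I$.* The bound on the second derivative gives
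$$\Gamma(b+y)+\Gamma(b-y)\le2\Gamma(b)+y^T\Sigma y.$$
By (P2), $\mathrm{tr}(\tau\Sigma)^{-1}\le C/(\tau E_s)$. For large $L_0$, at least half of the integral (13) therefore comes from $\|y\|\le r_0$. If $\|b\|\ge2r_0$, pairing $y$ with $-y$ and using convexity of the exponential yields
$$\mathcal I\ge\tfrac12e^{-\tau\Gamma(b)}\,Ge^{n/2+o(n)}.$$

Comparing the two bounds gives $\Gamma(b)\ge(1-2\varepsilon-o(1))\kappa$ for all such $b$. If instead $\|b\|<2r_0$, then $E_s\|a\|^2\le CL_0^2\kappa$. Rescaling $\varepsilon$ finishes the proof. ∎

## Appendix D: Proof for Theorem 2

*Step 1: two reductions.* On $[-Y,Y]$, the function $y_+$ agrees with the $4Y$-periodic extension of the tent $(Y-|y-Y|)_+$. This is a shifted positive definite function, so its Fourier coefficients have absolute sum $Y$.

Normalize each neuron to $\|b\|+|\beta|=1$ and make this replacement, with $Y$ a large fixed power of $n$. The network is unchanged on $\|x\|\le Y$. By Gaussian tails, either loss changes by $o(1)$. We may thus assume that the outputs are series as in (7), with coefficients of total absolute sum at most $e^{(1-\varepsilon)\kappa_0}$.

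Next apply Lemma 2 with $\varepsilon/3$. Call $b$ *low* if the first alternative holds, and *high* otherwise. Suppose $b$ is high and $|\psi_j|^2\le1-(1-\varepsilon/3)(1-\phi(a_j)^2)$ for all $j\ge2$. Then
$$e^{-\sigma^2\|b\|^2/2}\prod_{j\ge2}|\psi_j|\le e^{1/2-(1-\varepsilon/3)\Gamma(b)}\le2e^{-(1-2\varepsilon/3)\kappa_0}.\tag{14}$$

*Step 2: the weight.* Let $D=\lceil\kappa_0\rceil$ and $u_j=2q_{1j}$. Consider a real polynomial $p$ of degree at most $D$, with supremum norm $\|p\|_\infty$ on $[-M,M]$. Markov's polynomial inequality gives $\|p'\|_\infty\le D^2\|p\|_\infty/M$. So $|p|\ge\|p\|_\infty/2$ on an interval of length $M/(2D^2)$, and $\mathbb E|p(s_j)|\ge\|p\|_\infty/(16D^2)$. Since $|u_j|\le1$,
$$|\mathbb Ep(s_j+u_j)-\mathbb Ep(s_j)|\le\theta_j\,\mathbb E|p(s_j)|,\qquad\theta_j=16D^4|u_j|/M.$$
By the Hahn–Banach theorem, there is $w_j:\mathbb S\to[1-\theta_j,1+\theta_j]$ with $\mathbb E[w_j(s_j)p(s_j)]=\mathbb Ep(s_j+u_j)$ for all such $p$. By (6), $\sum_j\theta_j^2\le C/\kappa_0^2$. Thus $w=\prod_{j\ge2}w_j(s_j)$ is a probability density.

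For low $b$, we have $M|a_j|\le C\sqrt{\kappa_0}$. Taylor expansion to degree $D$ gives
$$\big|\mathbb E[w_je^{ia_js_j}]-e^{ia_ju_j}\phi(a_j)\big|\le\frac{2(C\sqrt{\kappa_0})^{D+1}}{(D+1)!}\le e^{-3\kappa_0}.$$
Since $\sum_{j\ge2}u_ja_j=2a_1$, low frequencies contribute at most $ne^{-3\kappa_0}$ to $\Delta_w$.

For high $b$, the representation by two independent copies in Appendix C gives
$$1-|\mathbb E[w_je^{ia_js_j}]|^2\ge(1-\theta_j)^2(1-\phi(a_j)^2).$$
So (14) applies to both terms of $\Delta_w$. Altogether, $\Delta_w\le4e^{-(1-2\varepsilon/3)\kappa_0}$.

*Step 3: the loss.* Split $\mathbb S$ into pairs $\{v,v+2\}$. For one pair, put $g=f_{1,v+2}-f_{1v}$ and $\ell(y)=\ln(1+e^{-y})$. The loss of the first symbol is at least $\ell(g)$ when $s_1=v+2$, and at least $\ell(-g)$ when $s_1=v$. Jensen's inequality, (7), and $\ell(y)+\ell(-y)\ge2\ln2$ give
$$\mathbb E[\ell(g)\mid s_1=v+2]+\mathbb E[w\,\ell(-g)\mid s_1=v]\ge2\ln2-o(1).\tag{15}$$

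Now $\ln w\le\sum_j(w_j-1)$. Under the reweighted law, this sum has independent terms and mean at most $C/\kappa_0^2$. By Hoeffding's inequality, it exceeds $\kappa_0^{-1/4}$ with probability at most $e^{-c\kappa_0^{3/2}}$. Since $\ell(-g)\le2e^{\kappa_0}$, inequality (15) remains true with $w$ removed.

Averaging over the pairs and summing over the symbols gives $L(f)\ge(\ln2-o(1))n$. Finally, $\mathrm{Ent}(s|x)\le1/n$ by Theorem 1. ∎

## Appendix E: Proof for Lemma 3

We work with entire functions of exponential type in $(p,v)$, where both complex vectors are indexed by $\{2,\dots,n\}$. Let
$$\Psi_a(p,v)=\prod_{j\ge2}e^{ia_jv_j}(\cos a_j+ip_j\sin a_j).$$
Here $p$ reweights the signs and $v$ translates them. By (6), the quantity to be matched is $\Psi_a(0,2q_1)$.

*Step 1: an exact recursion.* Put $\partial_j=\partial/\partial p_j$ and $D_j=-i\,q_j^T\nabla_v$. By (6), $D_j\Psi_a=a_j\Psi_a$. Define
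$$A_1(t)=i(t\cos t-\sin t)\cos t,\quad A_2(t)=(t\cos t-\sin t)\sin t,\quad A_3(t)=it-A_1(t).$$
These functions vanish at zero to orders $3$, $4$, and $1$. Each is a combination of $e^{ikt}$ and $te^{ikt}$ with $|k|\le2$. We interpret $e^{ikD_j}$ as translation of $v$ by $kq_j$, and set
$$R_j=A_1(D_j)+A_2(D_j)\partial_j+p_jA_3(D_j)\partial_j.$$

Both $R_j$ and $\partial/\partial v_j-\partial_j$ act on $\Psi_a$ by replacing the factor $\cos a_j+ip_j\sin a_j$ with
$$i(a_j\cos a_j-\sin a_j)-p_ja_j\sin a_j.$$
Integration along a segment therefore gives $\Psi_a(p,v)=\Psi_a(p+v,0)+(\mathcal T\Psi_a)(p,v)$, where
$$(\mathcal T\Phi)(p,v)=\int_0^1\sum_{j\ge2}v_j\,(R_j\Phi)\big(p+\theta v,(1-\theta)v\big)\,d\theta.$$
The operator $\mathcal T$ does not depend on $a$.

For a multilinear polynomial $F$, put $\tilde F(p,v)=F(p+v)$ and
$$\mathcal L(F)=\sum_{k=0}^{T-1}(\mathcal T^k\tilde F)(0,2q_1).$$
Define $w_I=\mathcal L(\prod_{j\in I}p_j)$. Since $\Psi_a(p,0)=\mathbb E\prod_j(1+p_j\omega_j)e^{ia_j\omega_j}$, iterating the recursion gives
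$$\Psi_a(0,2q_1)-\mathbb E\big[w\,e^{i\sum_{j\ge2}a_j\omega_j}\big]=(\mathcal T^T\Psi_a)(0,2q_1).\tag{16}$$

*Step 2: the norm of $w$.* Let $\|\Phi\|_\lambda^2=\mathbb E|\Phi(\zeta)|^2$, where $\zeta\sim\mathcal{CN}(0,\lambda I)$. We use four elementary facts:

1. If $U$ is linear and $\|U\|^2\le2$, then $\|\Phi\circ U\|_\lambda\le\|\Phi\|_{2\lambda}$.
2. $\|\Phi(\cdot+y)\|_\lambda\le e^{\|y\|^2/(2\lambda)}\|\Phi\|_{2\lambda}$ and $|\Phi(y)|\le e^{\|y\|^2/(2\lambda)}\|\Phi\|_\lambda$.
3. $\sum_j\|\partial\Phi/\partial\zeta_j\|_\lambda^2\le\lambda^{-1}\|\Phi\|_{2\lambda}^2$.
4. $\|\sum_j\zeta_j\Phi_j\|_\lambda^2\le\lambda\sum_j\|\Phi_j\|_{2\lambda}^2$.

For fact 1, add an independent complex Gaussian and use the mean value property and Jensen's inequality. Fact 2 follows from $\Phi(y'+y)=\mathbb E[\Phi(y'+\zeta)e^{y^T\bar\zeta/\lambda}]$ by Cauchy–Schwarz. For the other two, homogeneous parts are orthogonal, and the gradient has squared norm $k/\lambda$ on degree $k$. Its adjoint is $(\Phi_j)\mapsto\lambda^{-1}\sum_j\zeta_j\Phi_j$. Facts 3 and 4 then follow from $k+1\le2^k$.

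Each $A_i$ vanishes at zero, and $e^{ikt}-1=it\int_0^ke^{iyt}dy$. Hence $A_i(D_j)$ is $D_j$ followed by a mixture of translations by $yq_j$, with $|y|\le2$ and bounded total mass. Also, the map $(p,v)\mapsto(p+\theta v,(1-\theta)v)$ has squared norm at most $2$. The four facts and $\|Q\|\le C$ now give
$$\|\mathcal T\Phi\|_\lambda^2\le\lambda\sum_j\|R_j\Phi\|_{4\lambda}^2\le C_\lambda\sum_j\|D_j\Phi\|_{32\lambda}^2\le C'_\lambda\|\Phi\|_{64\lambda}^2.$$
The constants do not depend on $n$.

Start from $\lambda=\mu/(2\cdot64^T)$ and use $\|\tilde F\|_{\lambda'}=\|F\|_{2\lambda'}$. We obtain
$$|\mathcal L(F)|^2\le\Lambda^2\|F\|_\mu^2=\Lambda^2\sum_I\mu^{|I|}|F_I|^2,$$
where $F_I$ are the coefficients of $F$. Duality gives the stated bound on $w$.

*Step 3: the remainder.* Fix $a$ as in the lemma. Put $t_j=\min\{1,|a_j|\}$ and $\eta_j=\min\{1,|a_j|+n^{-1/3}\}$. Define two subadditive gauges:
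$$[v]=\inf\Big\{\sum_{j=1}^n\eta_j|y_j|:v=\sum_{j=1}^ny_jq_j\Big\},\qquad [p]'=\inf_{p=p'+p''}\Big([p']+\sum_{j\ge2}t_j|p_j''|\Big).$$
Let $\mathcal D_k=\{(p,v):[p]'+[v]<k\}$. This set is preserved by $(p,v)\mapsto(p+\theta v,(1-\theta)v)$. By (6),
$$\|v\|_\infty\le n^{-1/6+o(1)}[v],\qquad\Big|\sum_{j\ge2}a_jv_j\Big|\le(1+\|a\|)[v].\tag{17}$$

We first claim that $|\Psi_a|\le n^{o(1)}$ on $\mathcal D_k$ for each fixed $k$. Choose a decomposition $p=p'+p''$ that certifies membership. Then $|p'_j|\le1$, so
$$|\cos a_j+ip'_j\sin a_j|^2\le1-\Im p'_j\,\sin2a_j.$$
It follows that
$$|\cos a_j+ip_j\sin a_j|\le e^{-\Im p'_j\sin(2a_j)/2}\,(1+2t_j|p''_j|).$$
Multiply over $j$, and use (17) and $|\tfrac12\sin2t-t|\le t^2$. This gives $|\Psi_a|\le e^{O(1+\|a\|)}=n^{o(1)}$.

Next suppose $|\Phi|\le1$ on $\mathcal D_{k+6}$, and take $(p,v)\in\mathcal D_k$. The function $\Phi(p+y'e_j,v+yq_j)$ is bounded by $1$ for $|y|\le5/\eta_j$ and $|y'|\le1/t_j$. If $t_j=0$, it is constant in $y'$.

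The operators $A_i(D_j)$ use only values and first derivatives at $|y|\le2$. They annihilate, at $y=0$, every power of $y$ below their order of vanishing. Cauchy's estimates thus give
$$|R_j\Phi(p,v)|\le C\big(\eta_j^3+|p_j|\eta_jt_j\big).$$
Here $\sum_j\eta_j^3\le4(\|a\|^2+1)$. Moreover, by (17),
$$\sum_j|p_j|\eta_jt_j\le\|p'\|_\infty\big(\|a\|^2+n^{1/6}\|a\|\big)+k\le n^{o(1)}.$$
The factor $v_j$ in $\mathcal T$ is at most $n^{-1/6+o(1)}$ in absolute value. Hence $|\mathcal T\Phi|\le n^{-1/6+o(1)}$ on $\mathcal D_k$.

Since $(0,2q_1)\in\mathcal D_3$, applying this estimate $T$ times bounds (16) by $n^{-T/6+o(1)}$. ∎

## Appendix F: Proof for Theorem 3

Use Step 1 of Appendix D with $\kappa_0=A\ln n$. That step needs no lower bound on $M$.

Write $s_j=\bar s_j+\omega_j$, where $\bar s_j$ is the midpoint of the pair $\{v,v+2\}$ containing $s_j$. Then $\omega_j$ is a uniform sign independent of $\bar s_j$. If $\phi_0$ is the characteristic function of $\bar s_j$, we have $\phi(t)=\phi_0(t)\cos t$.

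Take $w$ from Lemma 3 with $\mu=\varepsilon/3$ and $T>6A$. Low frequencies contribute at most $n^{-A}$ to $\Delta_w$. For every $a$, Cauchy–Schwarz gives
$$\big|\mathbb E\big[w\,e^{i\sum_{j\ge2}a_js_j}\big]\big|^2\le\Lambda^2\prod_{j\ge2}\phi_0(a_j)^2(\cos^2a_j+\mu\sin^2a_j).$$
Each factor is at most $1-(1-\mu)(1-\phi(a_j)^2)$. So (14) controls the high frequencies, and $\Delta_w=O(n^{-(1-2\varepsilon/3)A})$.

Apply (7) to $g=f_1-v$. The constant $v$ has frequency $b=0$, which is low. The case $(1-\varepsilon)A<C_0$ is trivial for large $C$, since the outputs then tend to zero in $L^2$. We may therefore assume $|v|\le n^{(1-\varepsilon)A}$, so the right side of (7) is $o(1)$.

With $\delta_v^2=\mathbb E[(f_1-s_1)^2\mid s_1=v]$, Cauchy–Schwarz and $\mathbb E|w|^2\le\Lambda^2$ give
$$2-\delta_{v+2}\le\Lambda\delta_v+o(1).$$
Thus $\delta_v^2+\delta_{v+2}^2\ge(4-o(1))/(1+\Lambda^2)$. Averaging over pairs and symbols proves the theorem. ∎

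## Appendix G: Proof for Corollary 1

For part 1, apply Theorem 1, Theorem 2 with $\kappa_0=\kappa$, and (5), and let $\varepsilon\to0$.

For part 2, the stated condition is equivalent to $\kappa=O(\ln n)$ by (2). Theorem 1 shows that it is sufficient. If it fails, then $\kappa/\ln n\to\infty$ along a subsequence. On that subsequence, every polynomial path norm is excluded by Theorem 2 with $\kappa_0=\min\{\kappa,M^{1/5}\}$, or by Theorem 3 with $A$ large enough. By (5), every polynomial size is excluded as well. ∎
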